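# Evolutionary Tree Discovery under Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The characters used to infer evolutionary trees are often recorded only if they are parsimony-informative. Allman, Holder and Rhodes (2010) proved that such data identify the tree when there are at least eight taxa, and that four taxa are too few. We address the cases in between. For the symmetric $k$-state model, the tree and its edge lengths are identifiable exactly when there are at least five taxa if $k\ge3$, and at least six if $k=2$. For the general Markov model, six taxa identify the tree and seven identify the unfiltered distribution. Both bounds are optimal for binary characters. The main tool is a covariance rank constraint that holds inside a selected subpopulation, without any genericity assumption. We also show that sufficiently large trees remain identifiable when the filter is an unknown function of the state counts, under a support condition.

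## 1 Introduction

Phylogenetic inference recovers a tree of unobserved ancestors from characters measured on its leaves, the taxa. The usual theory treats characters as a random sample from a Markov process on the tree (Steel, 1994; Chang, 1996).

Real characters are seldom sampled this way. Morphologists often record a trait only if two of its states are each shared by at least two taxa, which makes it *parsimony-informative*. Geneticists discard variants whose minor allele is rare. Likelihood methods correct for a known filter by conditioning on it (Felsenstein, 1992; Lewis, 2001; Nylander et al., 2004). This can succeed only if the conditional distribution still determines the tree.

Allman, Holder and Rhodes (2010) studied this question for the parsimony-informative filter. They proved identifiability with eight or more taxa, showed that seven suffice for the numerical parameters when the tree is given, and found that the tree is not identifiable with four. We know of no later work that decides five, six or seven taxa. Their analysis also takes the filter as known.

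Our approach comes from causal discovery. Dai et al. (2025) observed, for linear Gaussian models, that covariance ranks in a selected population still measure bottlenecks in the underlying graph. We apply this idea to the population selected by a *single pattern* of leaf states. Certain covariances of the hidden ancestors in that population can be read from the probabilities of nearby patterns. If the pattern is chosen well, these nearby patterns all pass the filter.

Table 1 gives the resulting thresholds. They hold for every parameter value in the models of §2.1.

**Table 1.** Identifiability from parsimony-informative characters on $n\ge4$ taxa.

| Model | Tree | Tree and unfiltered distribution |
|---|---|---|
| Previous bound | if $n\ge8$ | if $n\ge8$ |
| Symmetric, $k\ge3$ | iff $n\ge5$ | iff $n\ge5$ |
| Symmetric, $k=2$ | iff $n\ge6$ | iff $n\ge6$ |
| General Markov, $k=2$ | iff $n\ge6$ | iff $n\ge7$ |
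| General Markov, $k\ge3$ | if $n\ge6$ | if $n\ge7$ |

We set up the models and give a motivating example in §2, and state the rank criterion in §3. The thresholds and matching counterexamples are in §4. Unknown filters are treated in §5, and §6 lists what remains open. Proofs are in Appendix A.

**Notations on patterns.** A pattern is a vector $x\in[k]^n$, where $k\ge2$. We write $e_a$ for the $a$-th unit vector, $\mathbf 1$ for the all-ones vector and $J=\mathbf 1\mathbf 1^\top$. The count vector of $x$ is $c(x)=\sum_i e_{x_i}$. The sum of the entries of $c$ is $|c|$.

**Notations on trees.** Trees have leaf set $[n]$ and internal vertices of degree three. Removing an edge gives a *split* $A|B$ of the leaves. A *cherry* is a pair of leaves with a common neighbor. A tree *displays* $ij|lm$ if an edge separates $\{i,j\}$ from $\{l,m\}$. The displayed quartets determine the tree (Semple and Steel, 2003).

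## 2 Motivation

### 2.1 Preliminaries on Tree Models

In the *general Markov* (GM) model, a state is drawn at a root from a positive distribution. It then evolves along each edge by a nonsingular transition matrix with positive entries. Equivalently, the leaf distribution is

$$P(x)\ \propto\ \sum_h\prod_{e=uv}\psi_e(h_u,h_v),\tag{1}$$

where each $\psi_e$ is a positive nonsingular $k\times k$ matrix, $h_i=x_i$ at the leaves, and the sum runs over internal states. The transition matrices are diagonal rescalings of the $\psi_e$.

The *symmetric* model M$k$ is the case $\psi_e=J+\xi_eI$ with $\xi_e>0$. The length $t_e\in(0,\infty)$ of an edge is defined by $e^{-t_e}=\xi_e/(k+\xi_e)$.

We use three standard facts.

**Lemma 1 (Restriction and messages).** Let $P$ be a GM distribution on $T$.

1. Summing out a leaf, or fixing its state, gives a positive multiple of a GM distribution on the induced tree. Summing out preserves M$k$ and the distances between the remaining leaves.
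2. For a split $A|B$, we have $P(x_A,x_B)=u(x_A)^\top v(x_B)$ with $u,v\in\mathbb R^k$. We call these vectors *messages*.
3. If one leaf of $A$ runs through its $k$ states while the others stay fixed, the resulting messages form a basis of $\mathbb R^k$. The same holds for $B$.

### 2.2 Ranks in Filtered Characters: an Example

**Example 1 (Six binary taxa).** To decide whether $T$ displays $12|34$, fix $(x_5,x_6)=(1,2)$. Tabulate $P$ with rows $(x_1,x_2)$ and columns $(x_3,x_4)$. If the quartet is displayed, this $4\times4$ table has rank two.

The filter erases the entries $(11,11)$ and $(22,22)$, so the table cannot be tested as a whole. The submatrix with rows $11,12,21$ and columns $22,21,12$ does survive, and it is singular when the quartet is displayed.

The difficulty is the converse, since a particular minor of a full-rank matrix can vanish by accident. We will see that this one never does.

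## 3 Local Rank Constraints

### 3.1 Count-Based Selection Mechanisms

The count vector is linear in the state indicators. The following is thus a discrete counterpart of the linear selection mechanisms of Dai et al. (2025).

**Definition 1 (Filter).** A filter is a nonzero function $s$ from count vectors to $[0,1]$. The observed distribution is $Q(x)\propto s(c(x))P(x)$.

**Example 2 (Threshold filters).** The *$\tau$-threshold filter* keeps a pattern exactly when two different states each occur at least $\tau$ times. For $\tau=1$ it keeps the variable characters. For $\tau=2$ it keeps the parsimony-informative ones, which we call *informative*. For $k=2$ it is a minor allele count cutoff.

Within a given model, the tree is *identifiable* if any two members with the same $Q$ have the same tree. The model is *fully identifiable* if they also have the same $P$.

### 3.2 Graphical Criterion of Local Ranks

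**Definition 2 (Local matrix).** Fix a pattern $z$ and distinct leaves $i,j,l,m$. The rows of $L^z_{ij,lm}$ are the $2k-1$ pairs $(x_i,x_j)$ that differ from $(z_i,z_j)$ in at most one place. Its columns are defined likewise from $(z_l,z_m)$. Its entries are $P(x)$, with all other leaves set as in $z$.

**Theorem 1 (Graphical criterion for local ranks).** For every GM distribution on $T$ and every pattern $z$,

$$\operatorname{rank}L^z_{ij,lm}=\begin{cases}k&\text{if $T$ displays }ij|lm,\\ 2k-1&\text{otherwise.}\end{cases}$$

The proof identifies $L^z_{ij,lm}/P(z)$ with a matrix of second moments in the population selected by $X=z$. Taking the Schur complement of the entry at $z$ leaves a covariance matrix. Its rank is $k-1$ times the number of hidden vertices needed to separate the two pairs. When the quartet is not displayed, the second-moment matrix is a Gram matrix up to changes of basis. This is what excludes accidental rank drops.

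## 4 Tree Models under Threshold Selection

### 4.1 Identifiability

**Theorem 2 (General Markov model).** Let $k\ge2$.

1. Under the $\tau$-threshold filter, the tree is identifiable if $n\ge2\tau+2$. In particular, six taxa suffice for informative characters.
2. From informative characters, the GM model is fully identifiable if $n\ge7$.

The case $\tau=1$ also covers invariable sites. Mixing $P$ with an unknown distribution on constant patterns only rescales the probabilities of the variable patterns. So the tree of the GM+I model is identifiable for $n\ge4$ and *all* positive nonsingular parameters. Allman and Rhodes (2008a) proved this for generic parameters.

**Theorem 3 (Symmetric model).** From informative characters, the tree and all edge lengths of M$k$ are identifiable if $k\ge3$ and $n\ge5$, or if $k=2$ and $n\ge6$.

### 4.2 Sharpness of the Thresholds: Examples

Three examples supply every "only if" in Table 1. The first is the known four-taxon failure, included for completeness.

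**Example 3 (Four taxa, any $k$).** Consider M$k$ on $12|34$. When the internal edge has length zero, $P(1122)-P(1212)$ is a positive multiple of $(\xi_1-\xi_4)(\xi_2-\xi_3)$. By continuity the difference takes both signs for positive lengths, so it vanishes for some positive lengths. There, exchanging leaves 2 and 3 changes the tree and preserves $Q$.

**Example 4 (Five taxa do not identify the tree under M2).** A five-leaf tree consists of two cherries and a middle leaf, joined at a central vertex. Describe a cherry by positive weights $(a_0,a_1,a_2,a_3)$. They are proportional to the probabilities that neither leaf, only the first, only the second, or both differ from the central vertex.

Such weights come from three positive finite edge lengths whenever

$$a_0>a_1+a_2+a_3,\qquad a_0a_r>a_sa_t\quad\text{for }\{r,s,t\}=\{1,2,3\}.\tag{2}$$

Indeed, let $S=\sum a_i$. The pairwise correlations among the two leaves and the center are $\rho_r=(a_0+a_r-a_s-a_t)/S>0$, and

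$$\rho_r-\rho_s\rho_t=4(a_0a_r-a_sa_t)/S^2>0.$$

So the edge correlations $\sqrt{\rho_s\rho_t/\rho_r}$ lie in $(0,1)$ and reproduce the weights.

Let $\gamma\in(0,1)$ be the odds that the middle leaf differs from the center. The following two models have different trees, and all four cherries satisfy (2).

| First cherry | Its weights | Middle leaf | $\gamma$ | Weights of cherry $\{4,5\}$ |
|---|---|---|---|---|
| $\{1,2\}$ | $(70,16,8,2)$ | 3 | $1/2$ | $(1312,50,50,5)$ |
| $\{1,3\}$ | $(216,18,36,4)$ | 2 | $1/18$ | $(2619,50,50,5)$ |

Let $f_I$ be the weight of the event that, among leaves $1,2,3$, exactly those in $I$ differ from the center:

| $I$ | $\varnothing$ | 1 | 2 | 3 | 12 | 13 | 23 | 123 |
|---|---|---|---|---|---|---|---|---|
| First model | 70 | 16 | 8 | 35 | 2 | 8 | 4 | 1 |
| Second model | 216 | 18 | 12 | 36 | 1 | 4 | 2 | $2/9$ |

An informative pattern separates a pair $\{i,j\}$ from the other three leaves. Write $q_{ij}$ for its weight, and let $b=1312$ or $2619$ respectively. For $\{i,j,l\}=\{1,2,3\}$, summing over the central state gives

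$$q_{ij}=bf_{ij}+5f_l,\qquad q_{i4}=q_{i5}=50(f_i+f_{jl}),\qquad q_{45}=5f_\varnothing+bf_{123}.$$

Both models give

$$(q_{12},q_{13},q_{23},q_{45},q_{14},q_{24},q_{34})=(2799,10536,5328,1662,1000,800,1850),$$

so they have the same $Q$.

**Example 5 (Six taxa do not identify $P$ under binary GM).** Use states $0,1$, and join three cherries to a central vertex with state $h$. Choose distinct $\rho_0,\rho_1>0$. Let $\lambda_0,\lambda_1$ be the roots of

$$\lambda^2-2(\rho_0+\rho_1)\lambda+\rho_0\rho_1.$$

This polynomial equals $-3\rho_h^2/4$ at $\rho_h/2$. Its roots are therefore positive and distinct, and $\rho_h/2$ lies strictly between them. Let $W(h,\cdot)$ be the distribution on the two roots with mean $\rho_h/2$. Then $W$ is positive and nonsingular. By the quadratic equation, the second moment of $W(h,\cdot)$ is $\rho_h^2$.

Put $W$ on the three internal edges, $\psi(y,x)=\lambda_y^x$ on the pendant edges, and weights $\pi_h/\rho_h^2$ at the center. If $\mu(x)$ cherries have unequal leaves and $|x|$ leaves have state 1, then

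$$P(x)\ \propto\ 2^{-\mu(x)}\sum_h\pi_h\rho_h^{|x|-2}.$$

Compare $\rho=(2,6)$, $\pi=(\frac12,\frac12)$ with $\rho=(3,8)$, $\pi=(\frac45,\frac15)$. At the informative counts $|x|=2,3,4$, both sums equal $1,4,20$. At $|x|=5$ they equal $112$ and $124$. The two models share $Q$ but not $P$.

## 5 Tree Models under Unknown Selection

In practice, the chance of recording a character may vary with its state frequencies in an unknown way. Such a filter can itself create dependence among the leaves. On a large tree, this dependence can always be separated from common ancestry.

**Theorem 4 (Unknown filter).** Let $P$ be a GM distribution on $T$. Suppose that some $\bar c\in\mathbb N^k$ with $|\bar c|=n-2$ has all entries at least $3\cdot2^{k^2(k-1)}$, and that

$$s(\bar c+e_a+e_b)>0\qquad\text{for all }a,b\in[k].$$

If a GM distribution on $T'$ produces the same $Q$ under any filter, then $T'=T$.

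For binary characters the constant is 48. The condition then asks only that three consecutive allele counts, far enough from both extremes, can be observed.

Small trees are covered if exceptional parameters are set aside. Here *generic* means outside the zero set of a nonzero polynomial in the parameters.

**Proposition 1 (Five taxa suffice generically).** Let $n\ge5$.

1. For generic M2 or binary GM parameters, $Q$ determines the tree under any unknown filter that is positive on all informative counts.
2. For $k\ge3$ and generic GM parameters, informative characters determine the tree.

## 6 Conclusion and Limitations

Covariance ranks in a selected population lead to the exact number of taxa needed for the symmetric models and for the binary general Markov model. They also identify large trees without knowledge of the filter.

For GM with $k\ge3$, we have not decided identifiability of the tree at exceptional parameters with five taxa, or full identifiability with five or six. The constant in Theorem 4 is very large for $k\ge3$. We do not treat missing entries or continuous rate variation among characters.

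## A Proofs of Main Results

### A.1 Proof of Lemma 1

A leaf that is summed out or fixed contributes a positive diagonal matrix $D$ at its neighbor. The other two edges there merge into one edge with the positive nonsingular matrix $\psi D\psi'$. When a leaf is summed out in M$k$, $D$ is scalar and the two lengths add. This proves part 1.

For part 2, sum the factors of (1) separately on the two sides of the edge, absorbing the edge matrix into one side. For part 3, the matrix of the $k$ messages is a product of edge matrices and positive diagonal matrices along the path to the varying leaf. ∎

### A.2 Proof of Theorem 1

By Lemma 1 we may assume $n=4$. Let $H,G$ be the two hidden states, and let $\mathbb E_z$ denote expectation given $X=z$. The conditional table of $(H,G)$ is a diagonal rescaling of the internal edge matrix, so it is positive and nonsingular.

For a leaf $t$, let $H_t\in\{H,G\}$ be the state of its neighbor, and put

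$$f_{t,a}=\frac{\psi_t(H_t,a)}{\psi_t(H_t,z_t)}.$$

Then $f_{t,z_t}=1$, and (1) gives $P(x)/P(z)=\mathbb E_z\prod_t f_{t,x_t}$. Since $\psi_t$ is nonsingular, the functions $f_{t,a}$ span the space $\mathcal F_t$ of all functions of $H_t$.

Each row and each column of the local matrix changes at most one leaf. Thus $L^z_{ij,lm}/P(z)$ represents the bilinear form $\mathbb E_z[fg]$ on spanning sets of $\mathcal F_i+\mathcal F_j$ and $\mathcal F_l+\mathcal F_m$.

If $T$ displays $ij|lm$, these spaces are the functions of $H$ and the functions of $G$. The rank is that of the conditional table, which is $k$.

Otherwise each pair has one leaf adjacent to each hidden vertex. Both spaces then equal $\{f(H)+g(G)\}$, which has dimension $2k-1$. The table is positive, so the form is positive definite on this space. Its rank is $2k-1$. ∎

### A.3 Proof of Theorem 2

**Part 1.** Given $i,j,l,m$, set $z_i=z_j=1$ and $z_l=z_m=2$. Give each of these two states to at least $\tau-1$ further leaves, which is possible because $n\ge2\tau+2$. Every pattern in $L^z_{ij,lm}$ has at least $\tau$ copies of both states. So $Q$ determines this matrix up to a positive scalar, and Theorem 1 decides every quartet.

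**Part 2.** Suppose $P$ and $P'$ give the same $Q$. They have the same tree by part 1, and $\Delta=P-\kappa P'$ vanishes on informative patterns for some $\kappa>0$.

Let $A$ be a cherry and $B$ its complement, so $|B|\ge5$. Form a set $\mathcal C$ of $k$ patterns on $B$ by setting four leaves to $1,1,2,2$, varying a fifth, and fixing the rest. Every entry in these columns is informative.

Fix a state $b$. By Lemma 1, for each $x_A$ there are coefficients $\lambda_y$ such that

$$P(x_A,x_B)=\sum_y\lambda_y\,P((b,y),x_B)\qquad\text{for all }x_B.$$

The matrix with rows $(b,y)$ and columns $\mathcal C$ is nonsingular, so the $\lambda_y$ are determined by the columns $\mathcal C$. They are therefore the same for $P'$, and $\Delta$ satisfies the same relation.

Apply this to two disjoint cherries, and let $R$ be the set of remaining leaves. For any states $b,b'$, the value $\Delta(x)$ is a linear combination of the values $\Delta((b,y),(b',y'),x_R)$. If $x_R$ contains two different states, take these as $b$ and $b'$. If $x_R$ is constant, take $b=b'$ different from that constant. Since $|R|\ge3$, all the resulting patterns are informative. Hence $\Delta=0$, and normalization gives $P=P'$. ∎

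### A.4 Proof of Theorem 3

A pattern that is informative on a subset of the leaves is informative. So $Q$ determines the filtered distribution of every induced subtree. It suffices to treat $n=5$ for $k\ge3$, and $n=6$ for $k=2$.

**Step 1: Messages for $k\ge3$.** Let the cherries be $\{1,2\}$ and $\{4,5\}$. Scale the internal edge next to $\{1,2\}$ to $I+\alpha J$ with $\alpha>0$. Put

$$p=1+\alpha(k+\xi_1+\xi_2)>1,\qquad y_1=\xi_1/p,\qquad y_2=\xi_2/p.$$

After division by $p$, this cherry in states $(a,b)$ sends to the central vertex the message

$$u(a,b)=\mathbf 1+y_1e_a+y_2e_b+[a=b]\,p\,y_1y_2(e_a+\alpha\mathbf 1).$$

Define $\alpha',p',y_4,y_5$ and $v$ likewise for the other cherry. Leaf 3 in state $a$ sends $\mathbf 1+y_3e_a$, where $y_3=\xi_3$. Let $q(x)$ be the sum of the entries of the entrywise product of the three messages. The data give $q$ on informative patterns up to a common factor.

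For distinct leaves $i,l,m$, set $l,m$ to state 1 and the two unnamed leaves to state 2. Let $N(i;lm)$ be the value of $q$ at $x_i=1$ minus its value at $x_i=3$. Both patterns are informative. With $g=e_1-e_3$, we have

$$u(1,2)-u(3,2)=y_1g,\qquad u(2,1)-u(2,3)=y_2g,\tag{3}$$

$$u(1,1)-u(3,1)=y_1\bigl(g+p\,y_2(e_1+\alpha\mathbf 1)\bigr).\tag{4}$$

**Step 2: The tree for $k\ge3$.** For a pair $\{i,j\}$, let $\mathcal N_{ij}$ be the $2\times3$ matrix with rows $N(i;lm)$ and $N(j;lm)$, where $lm$ ranges over pairs of the other leaves. By (3), it has rank at most one if $\{i,j\}$ is a cherry. We show that otherwise it has rank two.

Write $y*y'=y+y'+yy'$ and $Y=y_4+y_5+p'y_4y_5$. The message formulas give

$$\begin{aligned}
N(1;45)&=y_1Y, & N(3;45)&=y_3Y(1+\alpha p\,y_1y_2),\\
N(3;25)&=y_3(y_2*y_5), & N(1;25)&>y_1(y_2*y_5),\\
N(1;35)&=y_1(y_3*y_5), & N(1;23)&>y_1(y_2*y_3),\\
N(4;23)&=y_4(y_2*y_3), & N(4;35)&>y_4(y_3*y_5).
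\end{aligned}$$

For the inequalities, drop the positive term in $\alpha\mathbf 1$ from (4). What remains of $N(1;25)$ is $y_1(y_5+py_2(1+y_5))$. What remains of $N(1;23)$ is $y_1(1+\alpha'p'y_4y_5)(y_3+py_2(1+y_3))$. Now use $p>1$. The bound on $N(4;35)$ is symmetric. It follows that

$$N(1;25)N(3;45)>N(1;45)N(3;25),\qquad N(1;23)N(4;35)>N(1;35)N(4;23).$$

So $\mathcal N_{13}$ and $\mathcal N_{14}$ have rank two. Every non-cherry pair is equivalent to one of these under a symmetry of the tree. The data therefore determine the cherries, and hence the tree.

**Step 3: The lengths for $k\ge3$.** Put $\omega_i=1/y_i+1/2$. For $\{i,l,m\}=\{1,3,5\}$,

$$N(i;lm)=y_i(y_l*y_m)=y_1y_3y_5(\omega_l+\omega_m).$$

Thus the data determine $(\omega_1,\omega_3,\omega_5)$ up to a common factor. Moreover,

$$q(1,2,3,2,1)=k+y_3+(y_1*y_5)+(y_2*y_4),\qquad N(3;24)=y_3(y_2*y_4),$$

so

$$\frac{q(1,2,3,2,1)}{N(3;15)}=\frac{k/y_3+1}{y_1*y_5}+\frac1{y_3}\left(1+\frac{N(3;24)}{N(3;15)}\right).$$

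The left side and the last parenthesis are known. Increasing the common factor decreases $y_1,y_3,y_5$ and strictly increases the right side. So $y_1,y_3,y_5$ are determined, and by symmetry so are $y_2,y_4$.

The ratio $N(1;45)/N(1;35)$ now gives $Y$ and hence $p'$. We get $p$ in the same way. The definitions in Step 1 then give all $\xi_i$, $\alpha$ and $\alpha'$.

**Step 4: The case $k=2$.** The tree is known by Theorem 2. Label two of its cherries $\{1,2\}$ and $\{5,6\}$, and let $E_{ij}=\{X_i\ne X_j\}$. In M2, state changes on different edges are independent of each other and of the root state. So $E_{12}$ is independent of $(X_3,\dots,X_6)$, and

$$P(E_{12})=Q\bigl(E_{12}\mid (X_3,\dots,X_6)=(1,1,2,2)\bigr).$$

The same argument applies to every cherry.

The event $E_{12}\cap E_{56}$ contains only informative patterns and has the known probability $P(E_{12})P(E_{56})$. This fixes the normalizing constant between $P$ and $Q$. For $i,j\notin\{1,2\}$, the event $E_{12}\cap E_{ij}$ is also informative, so we know

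$$P(E_{ij})=P(E_{12}\cap E_{ij})/P(E_{12}).$$

Thus we know the distance between any two leaves that both lie outside some cherry.

If the tree has three cherries, this covers every pair. Otherwise leaves 3 and 4 attach, say in this order, to the path from $\{1,2\}$ to $\{5,6\}$. The distances within $\{1,2,3,4\}$ and within $\{3,4,5,6\}$ give all pendant lengths and the two outer internal lengths. The distance between 3 and 4 gives the middle one. ∎

### A.5 Proof of Theorem 4

Put $d=k^2(k-1)$ and $M=2^{d-1}$, so every entry of $\bar c$ is at least $6M$. We first show that fixing the counts does not narrow the bottleneck at an edge.

**Lemma 2 (A count class spans).** Let $A|B$ be a split. Let $c$ be a count vector on $A$ with all entries at least $M$. Then the messages $u(x_A)$ with $c(x_A)=c$ span $\mathbb R^k$.

**Step 1: Reduction to a path.** Root the $A$ side at the split. Descending into the larger child repeatedly, we find a subtree with more than $M/2$ and at most $M$ leaves. Any count vector on it can be completed to $c$ by fixing the other leaves of $A$. Then $u$ is a fixed nonsingular image of the subtree's message. So it suffices to find one spanning count class on this subtree.

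The subtree has more than $2^{d-2}$ leaves, so some root-to-leaf path has at least $d-1$ internal vertices. Keep its end leaf and one leaf from each of its lowest $d-1$ side branches. Fix all other leaves. Up to a nonsingular map, the message is $u_d$, where

$$u_0=\mathbf 1,\qquad u_t=W_tD_t(x_t)u_{t-1}.$$

Here $D_t(a)$ is diagonal, and its diagonal is column $a$ of a positive nonsingular matrix $\Psi_t$. We have $W_1=W_d=I$, and the other $W_t$ are positive and nonsingular.

For $|c|=t\le d$, let $V(c)$ be the span of the $u_t$ over words with count vector $c$. Then

$$V(c+e_a)\supseteq W_{t+1}D_{t+1}(a)V(c)\qquad(t<d).\tag{5}$$

If some $V(c)$ equals $\mathbb R^k$, we are done by (5). Suppose that none does.

**Step 2: A region of constant dimension.** By (5), $\dim V(c)$ is nondecreasing in $c$. It lies between $1$ and $k-1$, so it can increase at most $k-2$ times. Hence there is $c_0$ with $|c_0|\le(k-2)k^2$ such that the dimension is constant on

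$$\{c_0+\delta:\ \delta\in\mathbb N^k,\ |\delta|\le k^2\}.$$

Within this region, (5) is an equality.

Let $t=|c_0|+k^2-1$. Then $3\le t<d$, so $W=W_t$ is positive. For $j\in\mathbb N^{k-1}$ with $|j|\le k^2-1$, put $V_j=V\bigl(c_0+(j,\,k^2-1-|j|)\bigr)$. For $a<k$, put

$$E_a=D_{t+1}(a)D_{t+1}(k)^{-1},\qquad F_a=D_t(a)D_t(k)^{-1}.$$

If $|j|\le k^2-2$, the count vectors of $V_j$ and $V_{j+e_a}$ have a common successor and a common predecessor in the region. Equality in (5) at the successor gives $V_{j+e_a}=E_aV_j$. At the predecessor it gives $V_{j+e_a}=WF_aW^{-1}V_j$. In multi-index notation,

$$E^jV_0=WF^jW^{-1}V_0\qquad(|j|\le k^2-1).\tag{6}$$

**Step 3: A contradiction with positivity.** For $v\in V_0$ and $w\perp V_0$, consider

$$j\longmapsto w^\top E^{-j}WF^jW^{-1}v.$$

This is a linear combination of functions $j\mapsto\zeta^j$, for at most $k^2$ distinct points $\zeta\in\mathbb R_{>0}^{k-1}$. It vanishes for $|j|\le k^2-1$. Polynomials of degree at most $k^2-1$ interpolate arbitrary values on these points, so all its coefficients vanish. Thus (6) holds for every $j\in\mathbb N^{k-1}$.

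No two rows of $\Psi_t$ are proportional, and the same holds for $\Psi_{t+1}$. Choosing $j$ outside finitely many hyperplanes therefore makes the diagonal entries of $E^j$ distinct, and also those of $F^j$.

Powers of a positive diagonal matrix with distinct entries carry any subspace to a coordinate subspace in the limit. To see this, order the coordinates by decreasing entry and take an echelon basis. Replace $j$ by $rj$ in (6) and let $r\to\infty$. We obtain $C=WC'$ for nonzero proper coordinate subspaces $C,C'$. But $WC'$ contains a column of $W$, and a positive vector lies in no proper coordinate subspace. This proves Lemma 2. ∎

**Proof of the theorem.** Let $P'$ on $T'$ produce the same $Q$. Since $P$ and $P'$ are positive, the two filters have the same support. On that support, $P'(x)=r(c(x))P(x)$ for a positive function $r$. Put $\Gamma_{ab}=r(\bar c+e_a+e_b)$. We claim that $\Gamma$ has rank one.

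Each tree has a split with both sides of size at least $n/3$. Form the $2\times2$ table of intersection sizes of these two splits. If an entry is below $n/6$, both entries of the other diagonal exceed $n/6$. So one diagonal has both entries at least $n/6>kM$. We may thus choose disjoint leaf sets $A,B$ of size $kM+1$ that are separated by an edge in both trees.

Fix the remaining leaves with count vector $\bar c-2M\mathbf 1$, and apply Lemmas 1 and 2 to $P$. For each $a$, there are $k$ patterns on $A$ with counts $M\mathbf 1+e_a$ whose messages form a nonsingular matrix $U_a$. Choose matrices $V_b$ on $B$ in the same way. On these rows and columns, $P'$ is the block matrix

$$\bigl(\Gamma_{ab}U_a^\top V_b\bigr)_{a,b}=\operatorname{diag}(U_a)^\top\,(\Gamma\otimes I_k)\,\operatorname{diag}(V_b).$$

Its rank is $k\operatorname{rank}\Gamma$. An edge of $T'$ separates $A$ from $B$, so this rank is at most $k$. The claim follows.

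Now take any four leaves $i,j,l,m$. Choose $z$ with counts $\bar c+e_1+e_2$, with $z_i=z_j=1$ and $z_l=z_m=2$. A row of the local matrix carries the states $1,a$ in some order, and a column carries $2,b$. The corresponding entries for $P'$ and $P$ have ratio $\Gamma_{ab}$. Since $\Gamma$ is positive of rank one, the two local matrices differ only by row and column scalings. By Theorem 1, $T$ and $T'$ display the same quartets. ∎

### A.6 Proof of Proposition 1

In each part we give observable minors that vanish for every cherry of a five-leaf subtree. We then show that for any other pair, one such minor is a nonzero polynomial in the parameters. Outside the zero sets of these polynomials, a competing tree must have the same cherries on every five leaves, and so must be the same tree.

**Part 1.** Use states $0,1$. Choose five leaves and fix all others to 0. For a pair $\{i,j\}$, take rows $10,01,11$. Take as columns the three patterns with exactly one 1 on the other three leaves. All nine patterns are informative, and the filter only rescales rows. By Lemma 1, the determinant vanishes for a cherry.

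To see that it is a nonzero polynomial otherwise, work in M2 and set $\xi=0$ on the pendant edges of the fixed leaves, which removes their effect. In the notation of Example 4, the column whose 1 is at leaf $l$ is $(q_{il},q_{jl},q_{mm'})$, where $m,m'$ are the last two leaves.

The cherry weights fill an open set by (2), so we may test the polynomial at any real weights. Take $(1,1,1,2)$ for $\{1,2\}$, $(1,1,0,1)$ for $\{4,5\}$, and $\gamma=0$. The columns are then

- $(2,1,1),(1,0,0),(0,2,1)$ for the pair $\{1,3\}$;
- $(2,1,2),(1,0,0),(0,1,1)$ for the pair $\{1,4\}$.

Both determinants are nonzero, and symmetry covers the other pairs. Since M2 is contained in GM, the polynomials are nonzero on GM as well.

**Part 2.** By Theorem 2 we may assume $n=5$. For a pair $\{i,j\}$, let $G$ have as rows the $2k-1$ pairs containing state 2. Its columns are the permutations of $(a,a,2)$ with $a\ne2$. All entries are informative, and $\operatorname{rank}G\le k$ for a cherry.

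Let $\{i,j\}$ be any other pair, and work in M$k$. Group the rows by which leaf, if either, differs from state 2. Group the columns by the position of the state 2. The row $(2,2)$ is constant on each column group. Every other block is an entry of $\mathcal N_{ij}$ times $I_{k-1}$, plus a constant matrix. Separating zero-sum vectors from constant vectors in each group gives

$$\operatorname{rank}G=(k-2)\operatorname{rank}\mathcal N_{ij}+\operatorname{rank}G_0,$$

where the $3\times3$ matrix $G_0$ sums the rows of each group and keeps one column per group.

We know from §A.4 that $\operatorname{rank}\mathcal N_{ij}=2$. For $G_0$, pick a leaf $l\notin\{i,j\}$. Consider the limit $\alpha=\alpha'=0$, $y_j=y_l=1$, with the other $y$'s zero. There $q(x)=k+2+[x_j=x_l]$, and $G_0$ contains the nonsingular submatrix

$$\begin{pmatrix}k+3&k+2\\(k-1)(k+2)&(k-1)(k+2)+1\end{pmatrix}.$$

Nearby parameters thus have $\operatorname{rank}G\ge2k-2\ge k+1$. So some minor of order $k+1$ is a nonzero polynomial on GM. ∎

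## B Related Work

**Filtered characters.** Conditioning the likelihood on ascertainment goes back to Felsenstein (1992). Lewis (2001) and Nylander et al. (2004) applied it to morphology. The closest work to ours is Allman, Holder and Rhodes (2010). Two devices used here come from that paper: fixing some leaves so that a pattern passes the filter, and filling in unobserved probabilities from rank conditions. Freeing a whole quartet behind four fixed leaves takes eight taxa. Theorem 1 shows that a much smaller part of the quartet table always suffices.

**Ranks and covariances on trees.** The rank bound across a split is classical (Eriksson, 2005; Allman and Rhodes, 2008b). Allman and Rhodes (2008a) used minors that avoid constant patterns to handle invariable sites. Covariance and tetrad methods for unfiltered latent trees appear in Pearl and Tarsi (1986), Anandkumar et al. (2011), and Zwiernik and Smith (2012). Their moments average over all patterns, including those a filter removes.

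**Ranks under selection.** Sullivant, Talaska and Draisma (2010) related covariance ranks to separation in Gaussian graphical models. Dai et al. (2025) brought this viewpoint to selected populations, and pointed out that selection on a linear statistic can imitate a latent variable. Those two ideas motivate Theorems 1 and 4, respectively. Their models are Gaussian, and our proofs do not depend on their theorems.
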